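# On the number of policy iterations for fixed point problems with downward impulses: the interval and the circle

Claude

*Autonomous unpublished manuscript*

**Abstract** We count the iterations that Howard's algorithm needs to solve

$$v(i)=\max\Big(\max_w L^wv(i),\ \max_z B^zv(i)\Big),\qquad i\in\{1,\dots,n\},$$

where the control sets are finite, the $L^w$ are discounted Markov operators and the $B^z$ are undiscounted impulses which decrease the state. Let $m$ be the total number of impulses. If there is one operator $L$ and its chain moves up by at most one state at a time, then $2m+n-1$ iterations suffice, that is $3(n-1)$ with one impulse per state. This holds for every discount rate, reward and initial policy, and the order of the bound is optimal. With $q$ tridiagonal operators $L^w$, the number of iterations is $O(qm+q^3n^2)$. No polynomial bound holds on a circle: with one tridiagonal operator and one impulse per state, adding a single transition from state $1$ to state $n$ makes the worst case exponential. The upper bounds apply to monotone three-point schemes for one-dimensional quasi-variational inequalities with one-sided impulses.

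**Key words** Howard algorithm – Number of iterations – Impulse control – Singular control – Skip-free Markov chains – Quasi-variational inequalities

## 1 Introduction

Chancelier, Messaoud and Sulem [3] study policy iteration for the maximum of a contractive operator and a nonexpansive one. In their examples the states are numbered so that every impulse leads to a smaller state, which ensures that each policy has a value. On a one-dimensional grid this assumption has a concrete meaning: the controller can only lower the state, as in dividend or harvesting problems. We ask whether it then also makes the algorithm fast.

For the obstacle problem the number of iterations is linear in $n$ (see [2] and [8]). The proof uses that the stopping set eventually decreases, which is no longer true when the obstacle depends on the solution. For impulse control, the bound given in [1, Theorem 4.3] is the number of policies. The bounds of [10] and [9] concern problems where every action is discounted, and they blow up as the discount rate tends to zero. Without a restriction on the discount, Howard's algorithm can take exponentially many iterations, even with two actions per state [12]. Polynomial algorithms of other kinds are known for some controlled queues [11] and for linear complementarity problems with a Hessenberg P-matrix [6].

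In Section 2 we obtain a linear bound for an uncontrolled chain which cannot skip a state on its way up. Its downward jumps are arbitrary, and no shape is assumed for the intervention region. The proof follows the smallest improvable state, as in Murty's least index rule [7], and uses a decoupling similar to the one behind [6]. Section 3 gives a polynomial bound when a nearest-neighbour chain is controlled as well. In Section 4 we show that closing the interval into a circle makes the worst case exponential, although the assumptions of the example in [3, Section 2.3] still hold. That construction borrows from Friedmann [5] and Fearnley [4] the idea of storing a bit in a profitable cycle which is repeatedly prevented from closing. Section 5 states the consequences for quasi-variational inequalities (QVIs).

## 2 A fixed point problem on an interval with one contractive operator

### 2.1 Statement of the problem and hypotheses

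Let $\mathcal E=\{1,\dots,n\}$ and $\lambda>0$. Let $\mathcal W$ be a set of $q\ge1$ controls. Each state $i$ has a finite, possibly empty, set $\mathcal Z(i)$ of impulses, with $\mathcal Z(1)=\emptyset$. We put $m=\sum_i\operatorname{card}\mathcal Z(i)$ and study

$$v(i)=\max\Big(\max_{w\in\mathcal W}L^wv(i),\ \max_{z\in\mathcal Z(i)}B^zv(i)\Big),\qquad i\in\mathcal E, \tag{1}$$

where

$$L^wv\stackrel{\rm def}{=}\frac{M^wv+c^w}{1+\lambda},\qquad B^zv(i)\stackrel{\rm def}{=}\sum_{j<i}\mathbf B^z_{ij}\,v(j)+k^z(i).$$

The rows of $M^w$ and $\mathbf B^z$ are nonnegative and have sum at most $1$. In the examples of [3], $B^zv(i)=v(\sigma(i,z))+k^z(i)$ with $\sigma(i,z)<i$. Two hypotheses will be used, the second being stronger than the first.

**H₁** $M^w_{ij}=0$ for all $w$ whenever $j>i+1$.

**H₂** $M^w_{ij}=0$ for all $w$ whenever $|i-j|>1$.

An *action* at $i$ is an element of $\mathcal W$ or of $\mathcal Z(i)$. It is *closed* if it gives no weight to the states larger than $i$, and *open* otherwise. Every impulse is closed. A *policy* $\pi$ selects an action at each state. It defines an affine operator $\mathcal O_\pi$, whose linear part we denote by $P_\pi$.

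**Lemma 1** *Let $\pi$ be a policy and $S\subset\mathcal E$. Suppose that $d\le P_\pi d$ on $S$, and that $d(j)\le0$ for every $j\notin S$ such that $(P_\pi)_{ij}>0$ for some $i\in S$. Then $d\le0$ on $S$.*

Proof: Suppose that $\mu=\max_Sd>0$, and let $i$ be the smallest state of $S$ with $d(i)=\mu$. If $\pi(i)\in\mathcal W$, then $P_\pi d(i)\le\mu/(1+\lambda)$. If $\pi(i)$ is an impulse, it gives weight only to states where $d<\mu$. In both cases $P_\pi d(i)<\mu$, a contradiction. □

In particular, $I-P_\pi$ and its principal submatrices are invertible. So $\mathcal O_\pi$ has a unique fixed point $v^\pi$, the *value* of $\pi$. A solution of (1) is the value of some policy and, by Lemma 1, dominates all the other values. It is therefore unique.

**Lemma 2** *Assume H₁. If $\pi(i)$ is closed and $\mathcal O_\pi u\le u$ on $\{1,\dots,i\}$, then $v^\pi\le u$ on $\{1,\dots,i\}$.*

Proof: Under $\pi$, no state of $S=\{1,\dots,i\}$ gives weight to a state outside $S$. Apply Lemma 1 to $d=v^\pi-u$. □

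### 2.2 The policy iteration algorithm

Starting from any policy $\pi_0$, the algorithm repeats two operations for $t\ge0$.

- Compute $v_t=v^{\pi_t}$, and stop if $v_t$ solves (1).
- Choose $\pi_{t+1}$ by selecting at each state an action which attains the maximum in (1) for $v=v_t$. Ties may be broken in any way.

The *number of iterations* $N$ is the index at which the algorithm stops. A state $i$ is *improvable* at time $t$ if the right-hand side of (1), evaluated at $v_t$, exceeds $v_t(i)$. For $t<N$, let $i_t$ be the smallest improvable state. Our upper bounds use only the following property of the algorithm:

$$\mathcal O_{\pi_{t+1}}v_t\ge v_t,\qquad\text{with strict inequality at }i_t. \tag{2}$$

By Lemma 1, (2) gives $v_{t+1}\ge v_t$. Then $v_{t+1}=\mathcal O_{\pi_{t+1}}v_{t+1}\ge\mathcal O_{\pi_{t+1}}v_t$, so that

$$v_{t+1}\ge v_t\qquad\text{and}\qquad v_{t+1}(i_t)>v_t(i_t). \tag{3}$$

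Hence no policy is repeated and $N$ is finite.

**Lemma 3** *Assume H₁, and let $t<s\le N$.*

- *(i) If $\pi_t(i_t)$ is closed, then $\pi_s(i_t)\ne\pi_t(i_t)$.*
- *(ii) If $j<i_t$ and $\pi_s(j)$ is closed, then $v_s(j)=v_t(j)$.*

Proof: By definition of $i_t$, we have $\mathcal O_{\pi_s}v_t\le v_t$ at all states smaller than $i_t$.

(i) If $\pi_s(i_t)=\pi_t(i_t)$, this inequality also holds at $i_t$. Lemma 2 gives $v_s(i_t)\le v_t(i_t)$, which contradicts (3).

(ii) Lemma 2 gives $v_s(j)\le v_t(j)$, and (3) gives the reverse inequality. □

**Theorem 1** *Assume H₁ and $q=1$. For every initial policy,*

$$N\le2m+n-1.$$

*In particular, $N\le3(n-1)$ when each state has at most one impulse.*

Proof: Call a time $t<N$ a *removal* if $\pi_t(i_t)$ is an impulse, and an *insertion* otherwise. By Lemma 3 (i), there are at most $m$ removals.

Let $t$ be an insertion. The action at $i_t$ changes and $q=1$, so $\pi_{t+1}(i_t)$ is an impulse. If we had $i_{t'}>i_t$ for some $t'<t$, Lemma 3 (ii) would give $v_{t+1}(i_t)=v_{t'}(i_t)$, contrary to (3). Thus $i_t$ is nondecreasing along the insertions, and it takes its values there in $\{2,\dots,n\}$.

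All but at most $n-1$ insertions therefore occur at the same state as the previous insertion. Such an insertion cannot immediately follow the previous one, since the state then carries an impulse. So it immediately follows a removal. There are thus at most $m+n-1$ insertions. □

### 2.3 An example related to the symmetric random walk

**Proposition 1** *Let $r,r'\ge1$ and $n=r+r'+3$. There is a problem satisfying H₂, with $q=1$, in which $r'$ states have $r$ deterministic impulses each and the others have none, and such that $N\ge m=rr'$ for some initial policy.*

Proof: Take $\lambda=1$, $c=0$, $M_{ij}=1/2$ for $|i-j|=1$, and $M_{11}=M_{nn}=1/2$. Define

$$H(1)=1,\qquad H(2)=3,\qquad H(i+1)=4H(i)-H(i-1).$$

Then $LH=H$ on $\{1,\dots,n-1\}$ and $H(i+1)\ge3H(i)$.

Allow an impulse from $i$ to $z$ when $r+3\le i\le n-1$ and $1\le z\le r$. Number the pairs $(i,z)$ from $1$ to $m$ in lexicographic order. Give the $\ell$-th pair the reward $-\varepsilon^\ell(H(i)-H(z))$, where $\varepsilon>0$ is small. The solution of (1) is $0$.

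Suppose that the impulse used by $\pi$ at its smallest intervention state is the $\ell$-th pair $(i,z)$. We work with the cost $u=-\varepsilon^{-\ell}v^\pi\ge0$, which the algorithm minimizes. On $\{1,\dots,i\}$ we have $u=H$, since $H$ solves the equations of $\pi$ there. The $\ell'$-th impulse $(i',z')$ has cost

$$H(z')+\varepsilon^{\ell'-\ell}\big(H(i')-H(z')\big).$$

This exceeds $H(i')=u(i')$ if $\ell'<\ell$, and equals $H(z')+O(\varepsilon)$ if $\ell'>\ell$. In particular $u\le H(i)$ at all intervention states, hence everywhere by Lemma 1. So the cost of continuing at $i$ is at most $H(i)/2$. On the other hand, the cost of continuing at $i$ or at $i+1$ is at least $H(i-1)/4>2H(r)$.

It follows that the next policy continues at all states below $i$. At $i$ it jumps to $z+1$ if $z<r$, and continues if $z=r$. At $i+1$ it jumps to $1$ if $i+1<n$. When $\ell<m$, its lowest impulse is therefore the pair $\ell+1$. Starting from $\ell=1$, we obtain $m$ successive policies with nonzero value. □

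*Remark 1* With one impulse per state, the worst case in Theorem 1 lies between $n-4$ and $3(n-1)$. With one impulse from each state to each smaller state, it lies between $\lfloor(n-3)^2/4\rfloor$ and $n^2-1$. Indeed, the impulses missing from the example can be added at a prohibitive cost. We do not determine the best constants.

## 3 A fixed point problem on an interval with several contractive operators

When $q>1$, the smallest improvable state may exchange one open action for another, and Lemma 3 does not count these steps. We control them by a convexity argument.

**Lemma 4** *Assume H₂ and fix a state $i$. To each open action $a$ at $i$ one can associate a number $p_a>0$ and a function $g_a:\mathbb R\to\mathbb R$ such that:*

- *(i) each difference $g_a-g_{a'}$ is convex or concave;*
- *(ii) at every time $t<N$ with $i\le i_t$,*

$$L^av_t(i)-v_t(i)=p_a\big(v_t(i+1)-g_a(v_t(i))\big). \tag{4}$$

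Proof: Suppose $i>1$. For a policy $\pi$ and $y\in\mathbb R$, let $u^{\pi,y}$ solve $u=\mathcal O_\pi u$ on $\{1,\dots,i-1\}$ with $u(i)=y$. It is affine in $y$, so

$$F(y)\stackrel{\rm def}{=}\max_\pi u^{\pi,y}(i-1)$$

is convex. If $i\le i_t$, then $\mathcal O_\pi v_t\le v_t$ on $\{1,\dots,i-1\}$ for every $\pi$, with equality for $\pi_t$. Lemma 1 gives $v_t(i-1)=F(v_t(i))$. Both assertions now hold with

$$p_a=\frac{M^a_{i,i+1}}{1+\lambda},\qquad g_a(y)=\frac{(1+\lambda-M^a_{ii})\,y-M^a_{i,i-1}F(y)-c^a(i)}{M^a_{i,i+1}}.$$

For $i=1$, omit the term containing $F$. □

**Theorem 2** *Assume H₂. For every initial policy,*

$$N\le(q+1)\,m+2n(n+2)\,q^3.$$

Proof: Say that the state $i$ has a *crossing* at time $t$ if the sign ($+$, $0$ or $-$) of one of its functions $g_a-g_{a'}$ is different at $v_t(i)$ and at $v_{t+1}(i)$. Along a nondecreasing sequence, the sign of a convex or concave function changes at most four times. Each state thus has at most $2q(q-1)$ crossings.

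We first count the *descents*, that is the times $t<N-1$ with $j\stackrel{\rm def}{=}i_{t+1}<i_t$. At a descent, $v_{t+2}(j)>v_t(j)$. By Lemma 3 (ii), $\pi_s(j)$ is open for all $s\ge t+2$. For a given $j$, there is therefore at most one descent with $\pi_{t+1}(j)$ closed.

At any other descent, $a=\pi_{t+1}(j)$ and $a'=\pi_{t+2}(j)$ are both open. Since $j$ is not improvable at time $t$, (2) and (4) give

$$g_a(v_t(j))=v_t(j+1)\le g_{a'}(v_t(j)).$$

At time $t+1$ they give

$$g_a(v_{t+1}(j))=v_{t+1}(j+1)>g_{a'}(v_{t+1}(j)).$$

So $j$ has a crossing at time $t$. Altogether there are fewer than $2nq^2$ descents. Between descents $i_t$ is nondecreasing. Consequently, the times $t<N$ split into at most $2n^2q^2$ intervals on which $i_t$ is constant.

Let $m'\le m+nq$ be the total number of closed actions. By Lemma 3 (i), there are at most $m'$ times at which $\pi_t(i_t)$ is closed. Delete these times, and cut each interval at the crossings of its state. At most $2n^2q^2+2nq^2+m'$ intervals remain.

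Let $t$ and $t+1$ belong to one of them, with state $i$. Put $a=\pi_t(i)$ and $a'=\pi_{t+1}(i)$. By (2) and (4),

$$g_{a'}(v_t(i))<v_t(i+1)=g_a(v_t(i)).$$

The ordering of the functions $g_a$ is the same throughout the interval. So no action is repeated at $i$, and the interval contains at most $q$ times. We obtain

$$N\le m'+q\,(2n^2q^2+2nq^2+m')\le(q+1)\,m+2n(n+2)\,q^3.\qquad\square$$

## 4 A fixed point problem on a circle

In this section $q=1$, the matrix $M$ is stochastic, and each state $i\ge2$ has one impulse $Bv(i)=v(\sigma(i))+k(i)$ with $\sigma(i)<i$. We call such a problem *circular* if $M$ is tridiagonal except for the entry $M_{1n}$. When this entry vanishes, Theorem 1 gives $N\le3(n-1)$.

### 4.1 Circuits

A *circuit* is a finite ordered list of real variables. Each variable has one or two *options* and is required to equal the largest one. An option is an affine function of at most two variables, whose linear part has nonnegative coefficients. We write $y=\max(\text{first option},\text{second option})$.

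The options of a variable involve only earlier variables, with two exceptions.

- The first variable $x$ has one option, which involves only the last variable.
- The list may contain disjoint *pairs* of consecutive variables of the form

$$u=\max\big((1-\varepsilon)u'+\varepsilon\beta,\ \alpha\big),\qquad u'=\max(u,\ \zeta+\theta),$$

where $\alpha,\beta,\zeta$ are earlier variables, $0<\varepsilon<1$ and $\theta\in\mathbb R$.

The circuit is *normalizable* if its variables can be given positive weights such that the linear part of each option of each variable $y$, evaluated at the weights, is at most the weight of $y$.

A policy selects one option for each variable, and its value solves the resulting linear system. A *strict run* of length $N_0$ is a sequence of $N_0+1$ policies with two properties. First, each policy but the last has a nonsingular system and differs from its successor. Second, at each variable with two options, the successor selects the option which is strictly larger at the current value.

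**Lemma 5** *Suppose that a normalizable circuit with $R$ variables has a strict run of length $N_0$. For every $n\ge6R$, there are a circular problem with $n$ states and an initial policy for which $N\ge N_0$.*

Proof: Divide each variable by its weight. The coefficients of each option then have sum at most $1$. Multiply them all by $\gamma=1/(1+\lambda)$. A strict run involves finitely many nonsingular systems and strict inequalities, so it persists when $\lambda>0$ is small enough.

Let $\mu,\mu'\ge0$ with $\mu+\mu'\le\gamma$, and put $h=(1-\gamma)/(1-\mu-\mu')\in(0,1]$. The entries

$$M_{i,i-1}=h\mu/\gamma,\qquad M_{ii}=(1-h)/\gamma,\qquad M_{i,i+1}=h\mu'/\gamma$$

form a stochastic row. For any constant $f$, a suitable $c(i)$ then gives

$$Lv(i)-v(i)=h\big(\mu v(i-1)+\mu'v(i+1)+f-v(i)\big). \tag{5}$$

A *pointer* to a state $j$ is a state $i>j$ with $\sigma(i)=j$, $k(i)=0$, $M_{ii}=1$ and $c(i)$ very negative. A *cell* consists of three consecutive states: a pointer, a centre of the form (5), and a second pointer. When its pointers intervene and its centre continues, a cell computes any prescribed option of two earlier states. Unused pointers lead to state $1$.

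We place the variables in their order. State $1$ carries $x$ and has the form (5), with $n$ as its left neighbour and $\mu'=0$. Any other variable with one option is carried by the centre of a cell. This centre has $\sigma=1$ and $k$ very negative.

For an unpaired variable with two options, we first place such a cell for the second option. We then place a cell for the first option. The centre of the latter carries the variable, and its impulse leads to the centre of the former with reward $0$.

For a pair, we first place the cells of the two second options. We then place three consecutive states: a pointer to $\beta$, the state of $u$ and the state of $u'$. The first options of $u$ and $u'$ involve only their neighbours, so (5) applies. Their impulses lead to their second options as before. All remaining states, including $n$, are pointers to the last variable.

This problem is circular. Each policy of the run defines a policy of the problem, with the same value at the states carrying variables. These values do not depend on the very negative rewards, which we choose so that the corresponding actions are never selected along the run. At a state carrying a variable with two options, (5) shows that $Lv-Bv$ has the sign of the first option minus the second. The algorithm therefore follows the run. □

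### 4.2 An example with exponentially many iterations

Fix $b\ge2$ and a small $\delta>0$. The circuit consists of $x$, an *observer* and a *counter* with $b$ bits, in this order. The counter writes its contents into the single number $x$. The observer decodes $x$ and decides which bit may be set next.

*The observer.* A *signal* is a difference of two variables. An affine combination of two signals, with coefficients of any sign, is again a signal: collect the positive and negative terms in a bounded number of new variables with one option. A *gate* with input signal $\rho=\rho^+-\rho^-$ consists of the variables

$$g=\max(\rho^++\tfrac14,\ \rho^-),\qquad g'=\max(\rho^+,\ \rho^-).$$

Its output is the signal $4g-4g'$. If both variables take their first option, the gate is *on* and its output is $1$. If both take their second option, it is *off* and its output is $0$. The next policy puts the gate on if $\rho>1/4$ and off if $\rho<-1/4$.

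The observer has gates with outputs $d_{b-1},\dots,d_0,d',d''$. The input of $d_j$ is

$$\rho_j=x-\sum_{l>j}5^ld_l-\sum_{0\le l<j}5^l-\tfrac12. \tag{6}$$

The inputs of $d'$ and $d''$ are $d_0-\frac12$ and $d'-\frac12$. The observer ends with the signal

$$Z=Z^+-Z^-=\sum_{j=0}^{b-1}2^{-j}d_j+6-4d_0-2d'-4d''. \tag{7}$$

By computing partial sums successively, we need only $O(b)$ variables.

*The counter.* Put $\alpha_b=\delta Z^-$, $\beta_b=\delta Z^-+1$ and $\zeta_b=\delta Z^+$. We then define the levels $j=b-1,\dots,0$ in turn. Level $j\ge1$ begins with the pair

$$u_j=\max\big((1-\delta^2)u'_j+\delta^2\beta_{j+1},\ \alpha_{j+1}\big),\qquad u'_j=\max\big(u_j,\ \zeta_{j+1}+3\cdot2^{-j}\delta\big),$$

while level $0$ begins with $u_0=\max(\beta_1,\alpha_1)$. Every level continues with

$$\begin{aligned}e_j&=\max(2u_j-1,\ 2\alpha_{j+1}),&\qquad\beta_j&=\beta_{j+1}+2e_j,\\ \zeta_j&=\zeta_{j+1}+2\alpha_{j+1}+2u_j,&\alpha_j&=3\alpha_{j+1}+2u_j.\end{aligned}$$

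One auxiliary variable is used to split the sum defining $\zeta_j$. The last variable is $\alpha_0$, and the option of $x$ is $\alpha_0/2$. We say that *bit $j$ is on* if $u_j$ and, for $j\ge1$, $u'_j$ take their first options.

**Lemma 6** *For $\delta$ small enough, this circuit is normalizable and has a strict run of length $2^{b+1}-3$.*

Proof: Give $x$ the weight $1$. Choose the weights of the observer successively, independently of $\delta$. Those of the counter can then be chosen successively as constant multiples of $\delta$, both variables of a pair receiving the largest of the weights of $\alpha_{j+1},\beta_{j+1},\zeta_{j+1}$. The remaining condition, at $x$, holds for small $\delta$.

For $0\le s<2^b$, let $S(s)$ be the set of positions of the ones in the binary expansion of $s$, and put $\xi(s)=\sum_{j\in S(s)}5^j$. Define

$$J_{2s+1}=S(s),\qquad J_{2s}=S(s)\cup S(s-1)\quad(s\ge1\text{ in the second formula}).$$

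Congruences below are modulo $4$. For $2\le t<2^{b+1}$, a policy has *type $t$* if the following conditions hold.

- (a) Bit $j$ is on exactly when $j\in J_t$. The variable $e_j$ takes its first option exactly when $j\in J_t\cap J_{t-1}$.
- (b) For $j\ge1$ outside $J_t$, the pair $(u_j,u'_j)$ takes the options $(2,1)$ if $t$ is even, $(1,2)$ if $t\equiv3$, and $(1,2)$ or $(2,2)$ if $t\equiv1$.
- (c) The gate $d_j$ is off if $j\notin J_{t-1}$, the gate $d'$ is off if $t\equiv3$, and the gate $d''$ is off if $t\equiv0$. In all other cases these gates are on.

We show that for $t\le2^{b+1}-2$, a policy of type $t$ is followed by one of type $t+1$, with strict comparisons. Write $t=2s$ or $t=2s+1$, and let $\nu=\min S(s)$.

*Step 1: the value.* Put

$$U_j=\beta_{j+1}-\alpha_{j+1},\qquad X_j=u_j-\alpha_{j+1},\qquad Y_j=e_j-2\alpha_{j+1}.$$

The equations of the counter give $\zeta_j-\alpha_j=\delta Z$ and

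$$U_{b-1}=1,\qquad U_{j-1}=U_j-2(X_j-Y_j),\qquad x=\sum_j5^jX_j+\tfrac12\,5^b\delta Z^-. \tag{8}$$

The options of $Y_j$ are $2X_j-1$ and $0$, and those of $X_0$ are $U_0$ and $0$. For $j\ge1$, put $X'_j=u'_j-\alpha_{j+1}$ and $D_j=\delta(Z+3\cdot2^{-j})$. The pair becomes

$$X_j=\max\big((1-\delta^2)X'_j+\delta^2U_j,\ 0\big),\qquad X'_j=\max(X_j,\ D_j). \tag{9}$$

By (c), the number $Z$ depends only on $t$. The policy therefore determines $U_j,X_j,Y_j$ successively for $j=b-1,\dots,0$. We have $X_j=U_j$ if bit $j$ is on, and $X_j=O(\delta)$ otherwise. The variable $Z^-$ is an affine function of $x$ which does not depend on $\delta$. So for small $\delta$, (8) determines $x$ uniquely, and the linear system is nonsingular.

We now give the limits as $\delta\to0$. If $t=2s+1$, then $X_j=Y_j$ at every level, so

$$U_j=1\ \text{ for all }j,\qquad x=\xi(s). \tag{10}$$

If $t=2s$, then $U_j=1$ for $j\ge\nu$. Since $X_\nu=1$ and $Y_\nu=0$, we get $U_{\nu-1}=-1$ when $\nu\ge1$. At the levels below $\nu$, (8) reads $U_{j-1}=3U_j-2$. Hence

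$$U_{\nu-l}=1-2\cdot3^{l-1}<0\qquad(1\le l\le\nu),$$

and

$$x=\xi(s-1)+5^\nu-2\sum_{l=1}^{\nu}5^{\nu-l}3^{l-1}=\xi(s-1)+3^\nu\le\xi(s). \tag{11}$$

*Step 2: the gates.* In the limit all inputs lie in $\frac12+\mathbb Z$, so it is enough to find their signs. By (6), if $x=\xi(s')$ and the gates $d_l$ with $l>j$ display the digits of $s'$, then $\rho_j>0$ exactly when $j\in S(s')$.

Let $t=2s$. The gates display $s-1$, whose digits above $\nu$ are those of $s$. By (11), $\rho_j>0$ for $j\in S(s-1)$, and $\rho_\nu=3^\nu-\frac12>0$. Every other $j$ exceeds $\nu$ and lies outside $S(s)$, so $\rho_j<0$ because $x\le\xi(s)$.

Let $t=2s+1$. The gates $d_j$ which are on are those with $j\in S(s)$ or $j<\nu$. By (10), for $j\ge\nu$ we have $\rho_j>0$ exactly when $j\in S(s)$. For $j<\nu$ we have $\rho_j\le-\frac12$.

In both cases the next policy puts $d_j$ on exactly for $j\in J_t$. Moreover, in type $t$ the gate $d_0$ is off exactly when $t\equiv2$. Since $d'$ and $d''$ copy $d_0$ and $d'$, condition (c) holds at time $t+1$.

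*Step 3: the signs of $D_j$.* Let $j\ge1$ lie outside $J_t$, and put $\Sigma=\sum_l2^{-l}d_l\in[0,2)$. We use (7) and (c).

If $t$ is even, then $Z=\Sigma$ and $D_j>0$. If $t\equiv1$, then $Z=\Sigma-4$ and $D_j<0$.

If $t\equiv3$, then $Z=\Sigma-2$. Here $s$ is odd, so the gates display $s$. When $j$ is the smallest position outside $S(s)$, we have $2-\Sigma\le2^{1-j}$, hence $D_j>0$. Otherwise $2-\Sigma>2^{-j}+2^{1-j}$, hence $D_j<0$.

*Step 4: the counter.* A bit which is on stays on if the limit of $U_j$ is positive. If this limit is negative, its variables take their second options. The latter case occurs exactly when $t=2s$ and $j<\nu$, and then $t+1\equiv1$.

A bit which is not on has $U_j\to1$. If it is bit $0$, then $t\equiv1$ and the bit turns on. If $j\ge1$, then $D_j$ is a nonzero constant times $\delta$, and (9) gives the following table. Its middle columns show the first option minus the second.

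| current options | at $u_j$ | at $u'_j$ | next, if $D_j>0$ | next, if $D_j<0$ |
|---|---|---|---|---|
| $(1,2)$ | $D_j+O(\delta^2)$ | $\delta^2(U_j-D_j)$ | $(1,1)$ | $(2,1)$ |
| $(2,1)$ | $\delta^2U_j$ | $-D_j$ | $(1,2)$ | $(1,1)$ |
| $(2,2)$ | $D_j+O(\delta^2)$ | $-D_j$ | $(1,2)$ | $(2,1)$ |

Combine this with (b) and Step 3. If $t$ is even, all these pairs pass to $(1,2)$. If $t\equiv1$, they all pass to $(2,1)$. If $t\equiv3$, the lowest one turns on and the others pass to $(2,1)$. So the bits which are on at time $t+1$ are those of $J_{t+1}$, and (b) holds.

Finally, the limit of $2X_j-1$ is $1$ for $j\in S(s)=J_{t+1}\cap J_t$, and at most $-1$ otherwise. This completes (a).

There are finitely many policies, so one value of $\delta$ serves for all $t$. Consecutive types differ by (c). Starting from type $2$, we obtain the required run. □

**Theorem 3** *There is a constant $\kappa>0$ such that, for every large enough $n$, some circular problem with $n$ states and some initial policy give $N\ge2^{\kappa n}$.*

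Proof: The circuit has at most $Cb$ variables for an absolute constant $C$. Apply Lemmas 5 and 6 with $b=\lfloor n/(6C)\rfloor$. □

*Remark 2* All comparisons in the run are strict. After a small perturbation, every transition between neighbours on the circle can therefore be given a positive probability. The discount rate in this example is small and depends on $n$, and the coefficients are very irregular. Theorem 3 makes no claim about the discretizations of a fixed diffusion.

## 5 Application to the numerical analysis of one-dimensional quasi-variational inequalities

On a bounded interval, consider the QVI

$$\max\Big(\max_{w\in\mathcal W}\big\{a(y,w)\Phi''+b(y,w)\Phi'-r\Phi+f(y,w)\big\},\ \sup_\zeta\big\{\Phi(\Gamma(y,\zeta))+K(y,\zeta)\big\}-\Phi\Big)=0,$$

with $a\ge0$, $r>0$, $\operatorname{card}\mathcal W=q$ and $\Gamma(y,\zeta)<y$.

Take a grid $y_1<\dots<y_n$. We assume that the differential operators, with their boundary conditions, are replaced by tridiagonal matrices $A^w$ with nonnegative off-diagonal entries and row sums at most $-r$. As in [3, Section 4], we keep the impulses which land on the grid and forbid intervention at $y_1$. Among impulses with the same endpoints we keep only the best reward, so that $m\le n(n-1)/2$.

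For small $h>0$, put

$$M^w=hA^w+(1+rh)I,\qquad c^w=hf^w,\qquad\lambda=rh,$$

where $f^w$ contains the running reward and the boundary data. Then $L^wv-v$ is a positive multiple of $A^wv+f^w$. The discrete QVI thus has the form (1) and satisfies H₂. Theorems 1 and 2 give the following result.

**Corollary 1** *From any initial policy, policy iteration solves this discrete QVI in at most*

- *(i) $3(n-1)$ iterations if $q=1$ and each grid point has at most one impulse;*
- *(ii) $n^2-1$ iterations if $q=1$;*
- *(iii) $(q+1)\,n(n-1)/2+2n(n+2)\,q^3$ iterations in general.*

Case (i) covers one-sided singular control, since a gradient constraint $\Phi'\ge p$ discretized by a backward difference is an impulse from $y_i$ to $y_{i-1}$. Cases (i) and (ii) use only H₁. They remain valid when $A^w$ has further nonnegative entries below the diagonal, as happens for a process with downward jumps.

Finally, only property (2) of the algorithm was used. The three bounds therefore also hold when the diffusion and impulse residuals are multiplied by different positive factors before being compared, as in the direct control scheme of [1].
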